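# On the Loss Plateau of Gaussianization with Random Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussianization with random rotations needs a number of layers proportional to the dimension $D$ on Gaussian input of small loss. Yet Draxler et al. (2023) observe that for some distributions the required depth does not grow at all. We ask how far this favorable scaling can go. We compute the limit $D\to\infty$ of the learning curve for general non-Gaussian input and characterize the distributions that scale favorably. All of them stall on a positive plateau, because the layers create dependencies that later rotations hide. Removing these takes $\Omega(D)$ further layers of bounded precision, however they are trained. For weak mixtures of isotropic Gaussians, the plateau is asymptotically half of the initial loss. Damping the layers with step size $\beta$ lowers this fraction to $\beta/2$.

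## 1. Introduction

Choosing between generative models requires knowing what they cost on the data at hand. Gaussianization (Chen & Gopinath, 2000) is simple enough for this cost to be analyzed: it alternates rotations with maps that make each coordinate normal.

Draxler et al. (2023) derive that $\Omega(D)$ layers are needed for Gaussian input of small loss. Their experiments also contain exceptions. When all coordinates depend on a few core variables, and on high-resolution digits, the estimated depth is roughly constant in $D$. They attribute this to non-Gaussian random projections.

These depths are extrapolated from 64 layers, assuming that the loss decays geometrically. This raises a question: *if Gaussianization starts at a dimension-free rate, does it also finish at one?* We show that at a fixed step size it never does. Our contributions are:

- We derive an exact recursion for the loss per dimension as $D\to\infty$. Under a uniform integrability condition, it covers every sequence of input densities along subsequences (Section 4.1).
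- We characterize favorable scaling and prove that it always ends on a positive plateau (Section 4.2).
- We show that no training procedure removes the loss created by the first layers with $o(D)$ further layers of bounded precision (Section 4.3).
- We compute the height of the plateau for weak structure and show that damping lowers it (Section 4.4).

## 2. Related Work

Random rotations were studied by Laparra et al. (2011). Meng et al. (2020) train the layers jointly, and Dai & Seljak (2021) use the damped layers that we consider.

The explicit rates closest to our setting concern Gaussian input. Besides Draxler et al. (2023), Chen & Liu (2025) obtain the factor $1-2/((D+2)\chi^2)$ per layer for a variational variant, where $\chi$ is the condition number. Thurin et al. (2026) prove sliced Wasserstein rates for decreasing step sizes, with constants that depend on $D$. We treat non-Gaussian input whose KL divergence is of order $D$.

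A single random projection is well understood. Diaconis & Freedman (1984) give conditions for it to be nearly normal, and Dümbgen & Zerial (2011) prove their necessity. Reeves (2017) bounds the KL divergence of projections with added noise. We need noiseless projections with a random limit, and we have to follow them through nonlinear layers. For this we use the representation of Dovbysh & Sudakov (1982); see Panchenko (2010).

Our recursion is in the spirit of the kernel recursions for wide random networks (Poole et al., 2016; Yang et al., 2019). Here, however, the activation is random and fitted to the data. Our lower bound is an information-theoretic form of the parameter count of Draxler et al. It compares entropies through couplings and added noise, as in Polyanskiy & Wu (2016).

## 3. Gaussianization in High Dimensions

### 3.1. Model

We write $\gamma,\varphi,\Phi$ for the standard normal law, density and distribution function, and $h$ for differential entropy.

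A block draws an independent Haar rotation $Q\in O(D)$ and sets $Y=QX$. Let $\mu_i$ and $F_i$ be the density and distribution function of $Y_i$, given all rotations. The output is

$$X_i^+=g_i(Y_i),\qquad g_i=(1-\beta)\,\mathrm{id}+\beta f_i,\qquad f_i=\Phi^{-1}\circ F_i. \tag{1}$$

The step size $\beta\in(0,1]$ is fixed. Plain Gaussianization has $\beta=1$. The loss $\mathcal L_L$ is the KL divergence from $\mathcal N(0,I)$ of the output of $L$ blocks, given the rotations.

### 3.2. Input distributions

We consider a sequence of positive densities $p_D$ on $\mathbb R^D$, with $X\sim p_D$.

**Assumption 1.** The data satisfy $\mathbb EX=0$ and $\mathbb E|X|^2=D$. The sequences $|X|^2/D$ and $D^{-1}\log_+p_D(X)$ are uniformly integrable.

The last condition holds, for example, if $p_D\le e^{CD}$.

**Assumption 2.** The ratio $\mathcal L_0/D$ has a limit $\lambda_0$. For independent samples $X_a\sim p_D$, in the sense of finite-dimensional distributions,

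$$\big(\langle X_a,X_{a'}\rangle/D\big)_{a,a'}\ \Rightarrow\ \big(\langle m_a,m_{a'}\rangle+\sigma_a^2\,\delta_{aa'}\big)_{a,a'}. \tag{2}$$

Here $(m_a,\sigma_a)$ are independent copies of a random pair $\xi=(m,\sigma)\in\mathcal H\times[0,\infty)$, and $\mathcal H$ is a separable Hilbert space.

We call $\xi$ the *profile*. It satisfies $\mathbb Em=0$ and $\mathbb E(|m|^2+\sigma^2)=1$.

Assumption 2 only selects a subsequence. By the Dovbysh–Sudakov theorem, every infinite positive semidefinite array whose law is invariant under relabeling has the form (2), conditionally on a random law for $\xi$. Disjoint sets of samples are independent here, so this law can be taken deterministic.

A basic example is the *isotropic mixture*

$$X=\sqrt D\,m+\sigma N,\qquad N\sim\mathcal N(0,I), \tag{3}$$

where $m$ lies in a subspace of fixed dimension and $\sigma$ is bounded away from zero.

## 4. Analytic Scaling Behavior with Depth

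### 4.1. The limiting learning curve

In the limit, a random direction becomes an isonormal process $G$ on $\mathcal H$: a centered Gaussian process with $\mathbb E\,G(x)G(x')=\langle x,x'\rangle$. A rotated coordinate becomes

$$Y=G(m)+\sigma N,$$

with $G$, $\xi$ and $N\sim\gamma$ independent. Let $\mu_G$ be the density of $Y$ given $G$. Define $f_G$ and $g_G$ from $\mu_G$ as in (1), and put $X^+=g_G(Y)$. The next profile is

$$m^+=\mathbb E[X^+\mid G,\xi],\qquad (\sigma^+)^2=\mathbb E\big[\operatorname{Var}(X^+\mid G,\xi)\,\big|\,\xi\big]. \tag{4}$$

For each $\xi$, we regard $m^+$ as an element of the Hilbert space of square-integrable functions of $G$.

We attach three numbers to a profile:

$$\begin{aligned}
V&=\mathbb E\big[\tfrac12(|m|^2+\sigma^2-1)-\log\sigma\big] &&\text{(visible loss)},\\
j&=\mathbb E\big[\tfrac12\big(Y^2-(X^+)^2\big)+\log g_G'(Y)\big] &&\text{(removed loss)},\\
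c&=\mathbb E\big[\log(\sigma^+/\sigma)-\log g_G'(Y)\big] &&\text{(newly hidden loss)}.
\end{aligned}$$

They are finite and nonnegative (Appendix A.1), and the definitions give

$$V=j+c+V^+. \tag{5}$$

Let $V_\ell,j_\ell,c_\ell$ be their values after $\ell$ applications of (4).

**Theorem 1.** *Under Assumptions 1 and 2, for every fixed $L$,*

$$\lambda_L:=\lim_{D\to\infty}\frac{\mathbb E\,\mathcal L_L}{D}=\lambda_0-\sum_{\ell<L}j_\ell .$$

**To leading order, training progress depends only on the inner products between samples.** The proof is in Appendix A.2.

### 4.2. Favorable scaling ends on a plateau

We say that the data *scale favorably* if $\lambda_L<\lambda_0$ for some $L$. A fixed fraction of the loss is then removed at a depth independent of $D$.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\lambda_L=(\lambda_0-V_0)+\sum_{\ell<L}c_\ell+V_L, \tag{6}$$

*and all three terms are nonnegative. There are two cases.*

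1. *If $|X_1|^2/D\to1$ and $\langle X_1,X_2\rangle/D\to0$ in probability, then $\lambda_L=\lambda_0$ for all $L$.*
2. *Otherwise the data scale favorably, with $j_0>0$. In this case $c_0>0$ as well.*

*In particular, $\lambda_\infty:=\lim_L\lambda_L$ is positive whenever $\lambda_0$ is.*

The condition in the first case is that of Diaconis and Freedman. The second case says that **every input on which Gaussianization makes dimension-free progress also acquires loss that no constant depth removes.**

The mechanism is as follows. A block helps by applying different or nonlinear maps to the coordinates. The same maps deform the isotropic noise around each mean $m$. This deformation is spread over all $D$ directions and averages out in the next random projection. Its cost in KL divergence is $c$ per dimension. The proof is in Appendix A.3.

### 4.3. Leaving the plateau takes linear depth

Theorem 2 leaves open that a slowly growing depth or better training removes the hidden loss. We rule this out for layers of bounded precision.

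A *$b$-bit block* is an independent Haar rotation followed by $D$ invertible one-dimensional maps. Each map comes from a dictionary of size $2^b$, fixed before the rotations are drawn. Splines with floating-point parameters are an example.

**Theorem 3.** *Under Assumptions 1 and 2, train a fixed number $k$ of blocks by (1) and append $L$ further $b$-bit blocks. Their maps may be chosen in any way, with knowledge of $p_D$ and of all rotations. If $Lb=o(D)$, the final loss satisfies*

$$\liminf_{D\to\infty}\frac{\mathbb E\,\mathcal L}{D}\ \ge\ \sum_{\ell<k}c_\ell .$$

Already $k=1$ gives a positive bound for every favorable input. **After one greedy block, reaching a small fraction of the loss takes $\Omega(D/b)$ blocks, even with end-to-end training.**

The appended maps carry only $o(D^2)$ bits, which is too little to track the orientation of the hidden deformation. The proof is in Appendix A.4.

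### 4.4. The height of the plateau

Fix a bounded, centered random pair $(a,w)\in\mathcal H\times\mathbb R$ that is not almost surely zero. Consider the weak profiles

$$m=\varepsilon a,\qquad \sigma^2=1+\varepsilon w-\varepsilon^2\,\mathbb E|a|^2. \tag{7}$$

We send $D\to\infty$ first, so the total loss is of order $D$. This differs from the regime $\mathcal L\ll1$ of Draxler et al.

**Theorem 4.** *For the profiles (7), as $\varepsilon\to0$,*

$$\frac1{V_0}\sum_{\ell\ge0}j_\ell\to1-\frac\beta2,\qquad \frac1{V_0}\sum_{\ell\ge0}c_\ell\to\frac\beta2 .$$

*For the isotropic mixtures (3), it follows that $\lambda_\infty/\lambda_0\to\beta/2$.*

*At depth $L=\lfloor t/(\beta\varepsilon^2)\rfloor$ with $t$ fixed, we have $\lambda_0-\lambda_L=(1-\beta/2)(V_0-V_L)+O(\varepsilon^3)$. If $\mathbb E[wa]=0$ and $\kappa_i$ are the eigenvalues of $\mathbb E[a\otimes a]$, then*

$$\frac{V_L}{\varepsilon^2}\to\frac12\sum_i\frac{\kappa_i}{1+2t\kappa_i}+\frac{\mathbb Ew^2}{4+6t\,\mathbb Ew^2}. \tag{8}$$

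**Plain Gaussianization stalls halfway**, whether the structure consists of clusters, a curved manifold or a varying noise level. The bound of Theorem 3 approaches the same fraction as $k$ grows. The proof is in Appendix A.5.

Small steps also help when the structure is strong.

**Proposition 5.** *If the profile takes finitely many values, then $\lambda_\infty\to\lambda_0-V_0$ as $\beta\to0$.*

A finite isotropic mixture can therefore be learned to any relative accuracy at a depth independent of $D$, provided the step size is small enough for that accuracy. The proof is in Appendix A.6.

## 5. Consequences for Measured Scaling

In the favorable toy model of Draxler et al., each non-core coordinate is one of finitely many functions of the core, plus independent noise. The normalized inner product of two samples then has a nonzero limit. Theorem 2 thus proves dimension-free initial progress for this model, and also shows that the loss does not keep decaying geometrically.

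The required depth therefore depends on the target loss ratio. It is bounded in $D$ for ratios above $\lambda_\infty/\lambda_0$ and unbounded for ratios below.

Their experiments use $\beta=0.1$ within the spline range and the target ratio $e^{-1}$. For weak isotropic mixtures, this target lies above the plateau for $\beta=0.1$, which is near $5\%$. It lies below the plateau for $\beta=1$, which is near $50\%$. On such data, damping decides whether this protocol's target can be reached at constant depth.

## 6. Conclusion

Random rotations expose only part of the loss. Each block removes some of that part and hides some, and the hidden loss takes linear depth to remove. For weak structure, the removed and hidden amounts are in the ratio $(2-\beta):\beta$.

Three points remain open. We use population marginals and do not treat sampling error. Theorem 3 does not cover a growing number of layers of unlimited precision. Finally, we do not know whether Proposition 5 holds for every profile.

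## A. Proofs

We abbreviate "uniformly integrable" by UI. Gram matrices of vectors in $\mathbb R^D$ are always divided by $D$.

### A.1. Preliminaries

**Lemma 1.** *Let $\mathbb E|X|^2\le CD$, let $\mathcal U$ be a subspace of dimension at most $n=o(D)$, and put $\tau^2=\operatorname{dist}(X,\mathcal U)^2/D$. For fixed $s>0$, uniformly in $X$ and $\mathcal U$,*

$$h(X)/D\le\tfrac12\,\mathbb E\log\big[2\pi e(\tau^2+s^2)\big]+o(1).$$

*Proof.* The Gaussian entropy bound shows that the projection of $X$ on $\mathcal U$ has entropy at most $o(D)$. The integer $k=\lfloor\tau^2/s^2\rfloor+1$ has bounded mean, hence bounded entropy. Given $k$, the projection on $\mathcal U^\perp$ has squared norm at most $Dks^2$. Its conditional entropy is therefore at most $\frac D2\mathbb E\log(2\pi e\,ks^2)+o(D)$. Add the three bounds and use $ks^2\le\tau^2+s^2$. ∎

**The initial visible loss.** Apply Lemma 1 to a sample $X_0$ and the span of $r$ other samples. Then $\tau^2$ is an upper semicontinuous function of the Gram matrix, bounded by $|X_0|^2/D$. Its value on the limit (2) is

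$$\tau_r^2=\sigma_0^2+\inf_{x\in\mathbb R^r}\Big\{\Big|m_0-\sum_{a=1}^rx_am_a\Big|^2+\sum_{a=1}^rx_a^2\sigma_a^2\Big\}.$$

Almost surely, every neighborhood of $\xi_0$ contains infinitely many $\xi_a$. Averaging over these shows that $\tau_r\downarrow\sigma_0$.

Now $\mathcal L_0/D=\frac12\log(2\pi e)-h(X)/D$. Letting $D\to\infty$, then $r\to\infty$, then $s\to0$ gives

$$\lambda_0\ge-\mathbb E\log\sigma=V_0. \tag{9}$$

In particular, $\sigma>0$ almost surely. For the mixtures (3), convexity of the KL divergence gives $\mathcal L_0\le DV_0$, so $\lambda_0=V_0$.

**One step of the recursion.** Let $V<\infty$ and define

$$Z=f_G(Y),\qquad \Lambda=\log f_G'(Y),\qquad J=\mathbb E\,\mathrm{KL}(\mu_G\|\gamma).$$

Since $V=\mathbb E\,\mathrm{KL}(\mathcal N(G(m),\sigma^2)\|\gamma)$, convexity gives $0\le J\le V$. Hence

$$\Lambda=\log\frac{\mu_G}{\varphi}(Y)+\tfrac12(Z^2-Y^2) \tag{10}$$

is integrable. So is $\log g_G'(Y)=\log(1-\beta+\beta e^\Lambda)$, whose absolute value is at most $|\Lambda|$. Expanding $(X^+)^2$ and using (10) yields

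$$j=\beta J+\tfrac12\beta(1-\beta)\,\mathbb E(Z-Y)^2+\mathbb E\big[\log(1-\beta+\beta e^\Lambda)-\beta\Lambda\big]\ \ge\ \beta J. \tag{11}$$

Given $(G,\xi)$, the entropy of $X^+$ is $\log(\sigma\sqrt{2\pi e})+\mathbb E[\log g_G'(Y)\mid G,\xi]$. Therefore

$$c=\mathbb E\,\mathrm{KL}\Big(\operatorname{law}(X^+\mid G,\xi)\,\Big\|\,\mathcal N\big(m^+(G),(\sigma^+)^2\big)\Big)\ge0. \tag{12}$$

This is finite because $\mathbb E(\sigma^+)^2<\infty$. Thus $V^+\le V$, and the recursion can be iterated.

### A.2. Proof of Theorem 1

After the first block, the densities depend on the rotations. We call a sequence of random, almost everywhere positive densities *regular with profile $\xi$* if $V<\infty$ and if both UI conditions and (2) hold. The samples are now independent given the density, and all laws include its randomness.

**Lemma 2.** *For regular input, put $Y_{ia}=(QX_a)_i$, $Z_{ia}=f_i(Y_{ia})$ and $\Lambda_{ia}=\log f_i'(Y_{ia})$. This array converges in finite-dimensional distributions to the array built from $Y_{ia}=G_i(m_a)+\sigma_aN_{ia}$, where all $G_i,\xi_a,N_{ia}$ are independent. The variables $Y_{ia}^2$, $Z_{ia}^2$ and $\Lambda_{ia}$ are UI. The output is regular with profile (4).*

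*Proof.* **Convergence of $Y$ and $Z$.** A fixed corner of $(Y_{ia})$ has the law of a corner of $\sqrt D\,Q$ times the square root of the Gram matrix. A fixed corner of $\sqrt D\,Q$ converges to independent standard normals, with bounded fourth moments. This proves the claims for $Y$.

Both at finite $D$ and in the limit, $F_i(Y_{ia})$ is within $r^{-1/2}$ in $L^2$ of the fraction of $r$ other entries in row $i$ that lie below $Y_{ia}$. The limit has no ties, so $Z$ converges jointly with $Y$. The same argument applies to the masses $\mu_i(A)$ of intervals. Each $Z_{ia}$ is standard normal, so its square is UI.

**Convergence of $\Lambda$.** Partition $[-M,M]$ into dyadic intervals of length $\delta$, and add its complement as one more cell. For $u\ge0$, write $u(A)=\int_Au$ and

$$R(u)=\sum_A\int_Au\log\frac{u/u(A)}{\varphi/\gamma(A)} .$$

This functional is nonnegative, convex and homogeneous of degree one, hence subadditive. For a probability density, it equals $\mathrm{KL}(u\|\gamma)$ minus the divergence of the cell masses. In particular, $\mathbb ER(\mu_G)\to0$ as the partition is refined. We claim that $\limsup_D\mathbb ER(\mu_1)$ can also be made arbitrarily small.

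Split the input density $p$ according to whether $p\le e^{KD}$. Let $u$ and $\tilde u$ be the first rotated marginals of the bounded part and of the remaining part. The $D$ marginal divergences of a law sum to at most its joint divergence, and the rows of $Q$ are exchangeable. Applying this to the normalized remaining part gives

$$\mathbb ER(\tilde u)\le\frac1D\,\mathbb E\Big[\mathbf 1_{\{p(X)>e^{KD}\}}\log\frac{p}{\varphi^{\otimes D}}(X)\Big]+\frac1D.$$

By the UI conditions, this is small for large $K$ and $D$.

For the bounded part, let $\omega$ be the density of one coordinate on the unit sphere, so that $|\omega''(0)|\le D^{3/2}$. For large $D$, Plancherel's theorem gives

$$\mathbb E\|u'\|_2^2=|\omega''(0)|\;\mathbb E\Big[\mathbf 1_{\{p(X_1),\,p(X_2)\le e^{KD}\}}\,|X_1-X_2|^{-3}\Big]\le C_K.$$

The last step uses that the bounded part puts mass at most $(e^K\sqrt{2\pi e}\,t)^D$ on any ball of radius $t\sqrt D$.

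On an inner cell with average value $\bar u$, the inequality $\log x\le x-1$ gives $\int_Au\log(u/\bar u)\le\delta\int_A|u'|$. Also, $\log\varphi$ varies by at most $M\delta$ there. The inner cells thus contribute at most $\delta\sqrt{2M}\|u'\|_2+M\delta$ to $R(u)$. Since $\|u\|_\infty\le1+\|u'\|_2$, the outer cell $A$ contributes at most

$$\int_Au(y)\big(\|u'\|_2+1+y^2\big)\,dy+\gamma(A).$$

Its expectation is uniformly small for large $M$, by Cauchy–Schwarz and because $Y^2$ is UI. Choosing $K$, then $M$, then $\delta$ proves the claim.

Let $A_Y$ be the cell containing $Y=Y_{1a}$. The difference

$$\log\frac{\mu_1}{\varphi}(Y)-\log\frac{\mu_1(A_Y)}{\gamma(A_Y)}$$

is a log-likelihood ratio with conditional mean $R=R(\mu_1)$. Its conditional $L^1$ norm is at most $R+\sqrt{2R}$, a consequence of Pinsker's inequality (Barron, 1986). The same holds in the limit. The second term converges jointly with $(Y,Z)$ and is bounded in $L^2$. Hence the first term converges jointly and is UI. By (10), so is $\Lambda$.

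**Regularity of the output.** Averages of UI variables are UI. This covers $|X^+|^2/D$, and also

$$D^{-1}\log_+p^+(X_a^+)\le D^{-1}\log_+p(X_a)+D^{-1}\sum_i|\Lambda_{ia}|.$$

The products $X^+_{ia}X^+_{ia'}$ are UI and exchangeable in $i$. By truncation and a variance bound, their average over all rows is close in $L^1$ to their average over the first $k$ rows, uniformly in $D$ as $k\to\infty$. In the limit array, the latter average tends to $\langle m_a^+,m_{a'}^+\rangle+(\sigma_a^+)^2\delta_{aa'}$ by the law of large numbers. ∎

By the change of variables formula, a block lowers the expected loss per dimension by

$$\mathbb E\big[\tfrac12\big(Y_1^2-(X_1^+)^2\big)+\log g_1'(Y_1)\big].$$

This tends to $j$ by Lemma 2. The input is regular by (9), so induction proves Theorem 1. ∎

### A.3. Proof of Theorem 2

Equation (6) follows from Theorem 1 and (5). Its terms are nonnegative by Appendix A.1.

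Since $\mathbb E\langle m_1,m_2\rangle^2=\|\mathbb E[m\otimes m]\|_{HS}^2$, the condition in case 1 is equivalent to $m=0$ and $\sigma=1$, that is, to $V_0=0$. All $j_\ell$ then vanish by (5).

Next we show that for every profile,

$$J=0\quad\Longrightarrow\quad V=0. \tag{13}$$

If $\mu_G=\gamma$ almost surely, averaging its characteristic function gives $\mathbb Ee^{-t^2(|m|^2+\sigma^2)/2}=e^{-t^2/2}$ for all $t$. Hence $|m|^2+\sigma^2=1$. Then

$$e^{-1}=\mathbb E|\hat\mu_G(1)|^2=e^{-1}\,\mathbb Ee^{\langle m_1,m_2\rangle}.$$

As $\mathbb E\langle m_1,m_2\rangle\ge0$, strict convexity forces $\langle m_1,m_2\rangle=0$. This proves (13).

In case 2 we therefore have $J>0$ for the initial profile, and $j_0>0$ by (11).

Suppose that $c_0=0$. By (12), the increasing map $g_G$ sends $\mathcal N(G(m),\sigma^2)$ to a normal law of variance $(\sigma^+)^2$. It is thus affine with slope $\sigma^+/\sigma$, which does not depend on $G$. Then $f_G$ is also affine with deterministic slope, so $\mu_G$ is normal with deterministic variance. Its mean is $G(\mathbb Em)=0$, and $\mathbb EY^2=1$. This gives $J=0$, a contradiction. ∎

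### A.4. Proof of Theorem 3

By Theorem 2, we may assume $L\ge1$. Choose $n\to\infty$ with $n=o(D)$ and $Lb=o(n)$.

We use two facts about a $D\times n$ matrix $\mathbf X$ with Gram matrix $\Gamma$.

**(F1)** The function $\frac1{2n}\log\det(\Gamma+s^2I)$ is Lipschitz in $\mathbf X$ for the Frobenius norm, with constant $1/(2s\sqrt{nD})$. Indeed, the vector of singular values is 1-Lipschitz, and $\frac12\log(x^2+s^2)$ has slope at most $1/(2s)$.

**(F2)** We can couple $Q$ with a standard Gaussian $D\times n$ matrix $\mathbf W$ so that column $a$ of $Q\mathbf X-\mathbf W\Gamma^{1/2}$ has mean squared norm at most $(n+1)\Gamma_{aa}$. Indeed, $Q\mathbf X$ has the law of $\sqrt D\,\mathbf W(\mathbf W^\top\mathbf W)^{-1/2}\Gamma^{1/2}$, and

$$\mathbb E\big(\sqrt D\,I-(\mathbf W^\top\mathbf W)^{1/2}\big)^2\preceq D^{-1}\,\mathbb E(DI-\mathbf W^\top\mathbf W)^2=(n+1)I.$$

Let $\mathcal F_\ell$ be generated by the first $\ell$ rotations. Let $X^{(\ell)}$ be a sample after $\ell$ blocks, and let $\Gamma_\ell$ be the Gram matrix of $n$ such samples. Define

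$$\begin{aligned}
U_\ell(s)&=\lim_D\frac1{2n}\,\mathbb E\log\det\big[2\pi e(\Gamma_\ell+s^2I)\big],\\
S_\ell(s)&=\lim_D\ \sup\Big\{\frac1D\,h(\tilde X\mid\mathcal F_\ell):\ \mathbb E|\tilde X-X^{(\ell)}|^2\le s^2D\Big\},
\end{aligned}$$

where the supremum is over all couplings. We work along a subsequence that attains the $\liminf$ in the theorem and on which these limits exist for all $\ell\le k$ and rational $s>0$.

Both functions are nondecreasing in $s$. Write $U_\ell$ and $S_\ell$ for their limits as $s\downarrow0$. The number $S_\ell$ is finite because the second moment and the loss are $O(D)$. We show that $U_\ell-S_\ell$ records the hidden loss.

**Step 1: the final loss per dimension is at least $U_k-S_k$ in the limit.** Condition on all rotations except $Q=Q_{k+1}$, and write $X=X^{(k)}$. Let $\Theta$ list the chosen dictionary entries. Its entropy is at most $LDb\log2=o(nD)$.

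The final loss is the divergence of the law of $QX$ given $Q$ from a law that depends only on $\Theta$. Its expectation is therefore at least

$$I(Q;QX\mid\Theta)\ \ge\ I(Q;QX+sN\mid\Theta)=h(QX+sN\mid\Theta)-h(X+sN),$$

where $N\sim\mathcal N(0,I)$ is independent. For $n$ samples, subadditivity of entropy gives

$$n\,h(QX+sN\mid\Theta)\ \ge\ h(Q\mathbf X+s\mathbf N)-o(nD)\ \ge\ h(Q\mathbf X+s\mathbf N\mid\mathbf X)-o(nD).$$

Given $\mathbf X$, the matrices $Q\mathbf X+s\mathbf N$ and $\mathbf W\Gamma^{1/2}+s\mathbf N$ have equal means and covariances, and the second is Gaussian. Their entropies thus differ by their KL divergence. By joint convexity and (F2), this is at most $(n+1)\operatorname{tr}\Gamma/(2s^2)$, whose mean is $o(nD)$.

Hence $\mathbb E\mathcal L/D\ge U_k(s)-S_k(s)-o(1)$. Let $s\to0$.

**Step 2: $U_0\ge S_0$.** Let $\mathbb E|\tilde X-X|^2\le t^2D$, and let $d_a\sqrt D$ be the distance of $X_a$ from the span of $X_1,\dots,X_{a-1}$. Apply Lemma 1 to $\tilde X$ and the span of $a-1$ independent samples. Since distance to a subspace is 1-Lipschitz,

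$$h(\tilde X)/D\le\tfrac12\,\mathbb E\log\big[2\pi e(d_a^2+s^2)\big]+t/(2s)+o(1).$$

Schur complements give $\prod_{a\le n}(d_a^2+s^2)\le\det(\Gamma_0+s^2I)$. Averaging over $a$ yields $S_0(t)\le U_0(s)+t/(2s)$. Let $t\to0$ and then $s\to0$.

**Step 3: $S_{\ell+1}\le S_\ell+\mathbb E\log g_G'(Y)$.** We approximate the inverse of the block by regular maps. Consider the countable family of increasing maps $\chi$ with rational $\chi(0)$ for which $\log\chi'$ is continuous, compactly supported and piecewise linear with rational data. Put

$$e_i(\chi)=\mathbb E\Big[(\chi(X_i^+)-Y_i)^2+\big|\log\chi'(X_i^+)+\log g_i'(Y_i)\big|\ \Big|\ \mathcal F_{\ell+1}\Big],$$

and define $e_G(\chi)$ likewise in the limit.

Almost surely, $\inf_\chi e_G(\chi)=0$. To see this, start from the locally absolutely continuous map $g_G^{-1}$. Set its log-derivative to zero outside a large interval, truncate it, and approximate it boundedly almost everywhere. Dominated convergence applies at each stage.

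Given $\eta>0$, some finite subfamily therefore has $\mathbb E\min_\chi e_G(\chi)<\eta$. By Lemma 2, the same holds for $e_i$ and large $D$, since conditional means of UI variables are uniformly approximated in $L^1$ by sample means.

Let $\chi_i$ be the minimizer in row $i$. Let $K$ bound the Lipschitz constants of $\chi$ and $\log\chi'$ on the subfamily. Given $\tilde X^+$ with $\mathbb E|\tilde X^+-X^+|^2\le t^2D$, put $\tilde X=Q^\top(\chi_i(\tilde X_i^+))_i$. Then $\mathbb E|\tilde X-X|^2\le(\sqrt\eta+Kt)^2D$, and

$$\begin{aligned}
h(\tilde X^+\mid\mathcal F_{\ell+1})&=h(\tilde X\mid\mathcal F_{\ell+1})-\sum_i\mathbb E\log\chi_i'(\tilde X_i^+)\\
&\le h(\tilde X\mid\mathcal F_\ell)+D\big(\mathbb E\log g_1'(Y_1)+\eta+Kt\big).
\end{aligned}$$

Let $D\to\infty$, then $t\to0$, then $\eta\to0$.

**Step 4: $U_{\ell+1}\ge U_\ell+\mathbb E\log(\sigma^+/\sigma)$.** Fix $s,\eta>0$. In the limit array, $X_{10}^+$ is a measurable function of $(Y_{1a})_{a\ge0}$. We can therefore choose $r$ and a bounded Lipschitz function $\psi$ with

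$$\|X_{10}^+-\psi(Y_{10};Y_{11},\dots,Y_{1r})\|_2<\eta,\qquad \mathbb E\log\tau_r<\mathbb E\log\sigma+\eta.$$

By Lemma 2, the first inequality also holds for large finite $D$.

Add $r$ auxiliary samples to our $n$ samples. Use (F2) to replace the rotated sample matrix by a Gaussian one, and add independent $\mathcal N(0,t^2)$ noise to each entry. Given the samples, the rows are now independent copies of a Gaussian vector $y$. Let $y_P$ be its auxiliary part, and put $z_a=\psi(y_a;y_P)$ for $a\le n$.

For small $t$ and large $D$, the matrix with rows $z$ is within $2\eta\sqrt{nD}$ of $\mathbf X^+$ in root mean square Frobenius norm. Its entries are bounded. Its Gram matrix is therefore within $O(n/\sqrt D)=o(\sqrt n)$, in the same norm, of the conditional second moment matrix $M$ of $z$. This changes $\log\det(\cdot+s^2I)$ by $o(n)$. With (F1), we obtain

$$\frac1{2n}\mathbb E\log\det(\Gamma_{\ell+1}+s^2I)\ge\frac1{2n}\mathbb E\log\det(M+s^2I)-\frac\eta s-o(1). \tag{14}$$

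Given the samples, set

$$A_a=\mathbb E\operatorname{Var}(z_a\mid y_P),\qquad B_a=\operatorname{Var}(y_a\mid y_P),\qquad T_a=\operatorname{Var}(y_a\mid y_P,y_{<a})\le B_a.$$

Gebelein's inequality states that for a Gaussian pair with correlation $\varrho$, conditioning on one variable explains at most a fraction $\varrho^2$ of the variance of any function of the other. Apply it, given $y_P$, to $y_a$ and its conditional mean given $y_{<a}$. Here $\varrho^2=1-T_a/B_a$, so

$$\mathbb E\operatorname{Var}(z_a\mid y_P,y_{<a})\ge A_aT_a/B_a.$$

Since $z_{<a}$ is a function of $(y_P,y_{<a})$, the $a$-th Schur complement of $M+s^2I$ is at least

$$s^2+A_aT_a/B_a\ \ge\ T_a(A_a+s^2)/B_a.$$

Moreover, $\prod_aT_a\ge t^{2r}\det(\Gamma_\ell+t^2I)/\det\operatorname{Cov}(y_P)$. Hence

$$\mathbb E\log\det(M+s^2I)\ge\mathbb E\log\det(\Gamma_\ell+t^2I)+n\,\mathbb E\log\frac{A_1+s^2}{B_1}-O(1). \tag{15}$$

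As $t>0$, both $A_1$ and $B_1$ are continuous functions of a Gram matrix of size $r+1$, and the last logarithm is UI. We may thus evaluate it on the limit (2).

In that limit, $B_1$ decreases to $\tau_r^2$ as $t\downarrow0$. Given the profiles, $\sqrt{A_1}$ is the $L^2$ distance of $z_1$ from the functions of $y_P$. The corresponding distance of $X^+$ is at least $\sigma^+$, by (4). Since $\|z_1-X^+\|_2\le2\eta$, we get

$$\tfrac12\mathbb E\log(A_1+s^2)\ge\mathbb E\log\sigma^+-\eta/s.$$

For small $t$, (14) and (15) now give

$$U_{\ell+1}(s)\ge U_\ell+\mathbb E\log(\sigma^+/\sigma)-2\eta/s-\eta.$$

Let $\eta\to0$ and then $s\to0$.

By Steps 3 and 4, block $\ell+1$ increases $U-S$ by at least $c_\ell$. Steps 1 and 2 complete the proof. ∎

### A.5. Proof of Theorem 4

For a centered profile, put

$$u=|m|^2+\sigma^2-1,\qquad K=\mathbb E[m\otimes m],\qquad \zeta=\mathbb E[um],\qquad v=\mathbb Eu^2,$$

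and $\mathcal E=\|K\|_{HS}^2+\frac32|\zeta|^2+\frac38v^2$. We identify $\mathcal H$ with its image under $G$ in the next Hilbert space, and write $\Pi$ for the projection onto it.

**Lemma 3.** *Suppose that $|m|,|u|\le\delta$ almost surely and $|\mathbb Eu|\le\delta^3$. For small $\delta$, uniformly in $\xi$ and in the profile,*

$$\begin{aligned}
\Pi m^+&=m-\beta\big(Km+\tfrac12u\zeta\big)+O(\delta^4), & |m^+-\Pi m^+|&=O(\delta^3),\\
u^+&=u-\beta\big(\mathbb Eu+2\langle\zeta,m\rangle+\tfrac34vu\big)+O(\delta^4), & j&=\beta(1-\beta/2)\,\mathcal E+O(\delta^5).
\end{aligned}$$

*Proof.* For functions of $(G,y)$, remainders are measured in $L^q$ with $y\sim\gamma$. They hold for any fixed $q$ once $\delta$ is small, so Hölder's inequality lets us multiply them. Let $H_k$ be the monic Hermite polynomials.

**The density.** Let $\rho_\xi$ be the density of $\mathcal N(x,\sigma^2)$ relative to $\gamma$, where $x=G(m)$. Taylor expansion in $(x,\sigma^2-1)$ gives

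$$\rho_\xi=1+xH_1+\tfrac12uH_2+\tfrac12(x^2-|m|^2)H_2+\tfrac12uxH_3+\tfrac18u^2H_4+O(\delta^3).$$

Indeed, write $x=|m|\nu$ with $\nu\sim\gamma$. The remainder is bounded by $\delta^3$ times a polynomial in $(|y|,|\nu|)$ times $e^{C\delta(y^2+\nu^2)}$.

Put $A=\mathbb E_\xi(x^2-|m|^2)$, which has mean zero and variance $2\|K\|_{HS}^2$. Averaging over $\xi$ shows that $\rho=\mu_G/\varphi$ satisfies

$$\rho=1+\rho_2+O(\delta^3),\qquad \rho_2=\tfrac12AH_2+\tfrac12G(\zeta)H_3+\tfrac18vH_4,\qquad \|\rho_2\|_2^2=\mathcal E.$$

**The map.** We claim that

$$f_G(y)=y+f_2(y)+O(\delta^3),\qquad f_2=-\tfrac12AH_1-\tfrac12G(\zeta)H_2-\tfrac18vH_3. \tag{16}$$

Let $\mathcal M\psi(y)$ be the $\gamma$-average of $|\psi|$ over the smaller tail cut off by $y$. Hardy's inequality gives $\|\mathcal M\psi\|_q\le2\|\psi\|_q$ for $q\ge2$. If $\psi$ has mean zero, then

$$\Big|\int_{-\infty}^y\psi\,d\gamma\Big|\le\Phi(-|y|)\,\mathcal M\psi(y).$$

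The ratio $\Phi(-|y|)/\varphi(y)$ is bounded, and $\int_{-\infty}^yH_k\,d\gamma=-\varphi H_{k-1}$. Taking $\psi=\rho-1-\rho_2$ gives $(F-\Phi)/\varphi=f_2+O(\delta^3)$, where $F$ is the distribution function of $\mu_G$.

Next, $|(\Phi^{-1})''(s)|\le C\min(s,1-s)^{-2}$. On the event $\mathcal M(\rho-1)\le\frac12$, Taylor's theorem therefore gives

$$|f_G-y-(F-\Phi)/\varphi|\le C\,(\mathcal M(\rho-1))^2=O(\delta^4).$$

The complementary event has probability smaller than any fixed power of $\delta$. On it we use a crude bound. With $\bar x^2=\mathbb E_\xi x^2$, Chebyshev's inequality and $\sigma\ge\frac12$ show that both $F(y)$ and $1-F(y)$ are at least $\frac34\Phi(-2|y|-4\bar x)$. Hence $|f_G(y)|\le C(1+|y|+\bar x)$, which has bounded moments. This proves (16).

**The new profile.** We have $\rho_\xi-\rho=xH_1+\frac12uH_2+O(\delta^2)$. Centering gives $\int(f_G-y)\rho\,d\gamma=0$. Hence

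$$m^+=x+\beta\int(f_G-y)(\rho_\xi-\rho)\,d\gamma=G(m)-\tfrac\beta2\big(A\,G(m)+u\,G(\zeta)\big)+O(\delta^4).$$

Wick's formula gives $\Pi(A\,G(m))=2G(Km)$, which proves the claims on $m^+$. Similarly,

$$(u^+-u)-\mathbb E(u^+-u)=\mathbb E_G\!\int(g_G^2-y^2)(\rho_\xi-\rho)\,d\gamma=-\beta\big(2\langle\zeta,m\rangle+\tfrac34vu\big)+O(\delta^4).$$

Here we used $g_G^2-y^2=2\beta yf_2+O(\delta^3)$, together with $\int yH_2H_1\,d\gamma=2$ and $\int yH_3H_2\,d\gamma=6$. The claim on $u^+$ follows from

$$\mathbb Eu^+=(1-\beta)\mathbb Eu-\beta(1-\beta)\mathbb E(Z-Y)^2=(1-\beta)\mathbb Eu+O(\delta^4). \tag{17}$$

**The removed loss.** We expand the three terms in (11), using the elementary bounds

$$\big|\rho\log\rho-\rho+1-\tfrac12(\rho-1)^2\big|+\rho|\log\rho|^3\le C|\rho-1|^3,\qquad \rho(\log\rho-\rho+1)^2\le C(\rho-1)^4.$$

First, $J=\frac12\mathcal E+O(\delta^5)$. Second, $\mathbb E(Z-Y)^2=\|f_2\|_2^2+O(\delta^5)$ by (16).

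Third, (10) and the identity $\rho_2+yf_2=f_2'$ give $\mathbb E\Lambda^2=\|f_2'\|_2^2+O(\delta^5)$ and $\mathbb E|\Lambda|^3=O(\delta^6)$. The last term of (11) is therefore $\frac12\beta(1-\beta)\|f_2'\|_2^2+O(\delta^5)$.

Finally, $\|H_{k-1}\|_2^2+\|H_{k-1}'\|_2^2=\|H_k\|_2^2$, so $\|f_2\|_2^2+\|f_2'\|_2^2=\mathcal E$. Summing the three terms gives the formula for $j$. ∎

**Iterating the expansion.** Put $W=\frac12\operatorname{tr}K+\frac14v$. Under the hypotheses of Lemma 3,

$$V=W+O(\delta^3),\qquad W-W^+=\beta\mathcal E+O(\delta^5),\qquad j=(1-\beta/2)(W-W^+)+O(\delta^5). \tag{18}$$

Fix $t$ and let $L=\lfloor t/(\beta\varepsilon^2)\rfloor$. The recursion preserves centering. We check that the other hypotheses hold up to depth $L$, with $\delta=C\varepsilon$.

As long as they hold, (17) gives $|\mathbb Eu|=O(\delta^4)$, and (18) gives $W\le2W_0$ for small $\varepsilon$. Thus $\|K\|$, $|\zeta|$ and $v$ are at most $C_0\varepsilon^2$, with $C_0$ independent of $C$. By Lemma 3, a step multiplies $\sup(|m|^2+u^2)$ by at most $1+C_1\beta\varepsilon^2$ and adds $O(\delta^5)$, with $C_1$ also independent of $C$. Gronwall's inequality closes the induction if $C$ is large and then $\varepsilon$ is small.

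Summing (18) and using (5) gives

$$\sum_{\ell<L}j_\ell=\Big(1-\frac\beta2\Big)(V_0-V_L)+O(\varepsilon^3),\qquad \sum_{\ell<L}c_\ell=\frac\beta2(V_0-V_L)+O(\varepsilon^3). \tag{19}$$

**The visible loss is used up.** Let $P$ project onto the initial Hilbert space. By Lemma 3,

$$\mathbb E|P^\perp m^+|^2=\mathbb E|P^\perp m|^2-2\beta\operatorname{tr}(P^\perp K^2)-\beta|P^\perp\zeta|^2+O(\varepsilon^5).$$

Hence $\mathbb E|P^\perp m|^2=O(\varepsilon^3)$ up to depth $L$. By Cauchy–Schwarz, the terms $PKP^\perp KP$, $PKP^\perp\zeta$ and $|P^\perp\zeta|^2$ are then $O(\varepsilon^5)$.

By Lemma 3, the triple $(PKP,P\zeta,v)/\varepsilon^2$ therefore follows the Euler scheme, with step $\beta\varepsilon^2$ and local error $O(\varepsilon^3)$, for

$$\dot K=-2K^2-\zeta\otimes\zeta,\qquad \dot\zeta=-3K\zeta-\tfrac54v\zeta,\qquad \dot v=-4|\zeta|^2-\tfrac32v^2.$$

The initial value tends to $(\mathbb E[a\otimes a],\mathbb E[wa],\mathbb Ew^2)$. With the trace norm on $K$, the vector field is Lipschitz on bounded sets, and the iterates are bounded. So they converge to a solution that exists for all $t$ and has $K\succeq0$ and $v\ge0$. In particular,

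$$V_L/\varepsilon^2\to\tfrac12\operatorname{tr}K(t)+\tfrac14v(t).$$

If $\zeta(0)=0$, then $\zeta\equiv0$, and solving the other two equations gives (8).

In general, $\dot v\le-\frac32v^2$, and in any orthonormal basis $\dot K_{ii}\le-2K_{ii}^2$. Dominated convergence gives $\operatorname{tr}K(t)+v(t)\to0$.

By (5), all later blocks contribute at most $V_L$ to the sums of $j_\ell$ and $c_\ell$. Divide (19) by $V_0=\Theta(\varepsilon^2)$, let $\varepsilon\to0$, and then let $t\to\infty$. This proves both limits. The claim for isotropic mixtures follows from $\lambda_0=V_0$. ∎

### A.6. Proof of Proposition 5

The recursion keeps the finitely many weights of the profile, and $V_\ell\le V_0$. The integrand of $V$ is nonnegative. Up to isometry, all profiles therefore lie in a compact set independent of $\ell$ and $\beta$, on which $\sigma\ge\sigma_*>0$.

Let $F_\xi$ be the distribution function of $\mathcal N(G(m),\sigma^2)$. The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave, so

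$$\mu_G=\mathbb E_\xi\big[\mathcal I(F_\xi)/\sigma\big]\le\mathcal I(\mathbb E_\xi F_\xi)/\sigma_*.$$

This says that $0\le f_G'\le1/\sigma_*$. Put $d=f_G-\mathrm{id}$. Gaussian integration by parts gives

$$(\sigma^+)^2=\sigma^2\big(1+2\beta\,\mathbb E[d'(Y)\mid\xi]\big)+O(\beta^2).$$

For $\beta\le\frac12$, we also have $\log g_G'=\beta d'+O(\beta^2)$. The first-order terms in $c$ cancel, so $c_\ell=O(\beta^2)$ uniformly in $\ell$.

Take $L=\lceil\beta^{-3/2}\rceil$. Then $\sum_{\ell<L}c_\ell=O(\sqrt\beta)$. By (5) and (11), some depth $\ell<L$ has $J\le V_0\sqrt\beta$.

On the compact set, $J$ is lower semicontinuous and $V$ is continuous. By (13), $V_\ell$ at this depth therefore tends to zero as $\beta\to0$. Equation (6) now gives

$$\lambda_0-V_0\le\lambda_\infty\le\lambda_\ell=\lambda_0-V_0+o(1).\qquad∎$$
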